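# Exact discarding for convex scenario programs, with or without degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romao, Papachristodoulou and Margellos studied a cascade that discards $r=\ell d$ of the $m$ constraints of a non-degenerate convex scenario program in $d$ variables. They proved that the probability of constraint violation is dominated by a $\mathrm{Beta}(r+d,m-r-d+1)$ variable, with equality for a subclass of the fully-supported programs. We construct a randomized removal scheme that satisfies the same bound for every $r$ and every convex program, degenerate or not. Equality holds if and only if the program is fully-supported, and the solution then violates all $r$ discarded scenarios. We also prove a cost guarantee, extend the cascade itself to degenerate programs, and show that no scheme that violates its discarded scenarios admits a smaller bound. On a family of linear programs, the cascade uses a fraction $1/d$ of the certified violation level, while the new scheme uses all of it.

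**Index Terms:** Scenario approach, sampling and discarding, degeneracy, chance-constrained optimization, moment problems.

## I. Introduction

Many design problems have constraints that depend on an uncertain parameter known only through data. The scenario approach [1], [2] enforces one constraint per observation and bounds the probability that the resulting decision fails on a new one. When nothing is discarded, the convex theory is complete in the following sense [2]: a single bound covers all programs, including degenerate ones, and every fully-supported program attains it.

Discarding scenarios lowers the cost. The bound of [3], [4] applies to any removal rule whose output violates the discarded scenarios, but it carries a large combinatorial factor. Romao, Papachristodoulou and Margellos [5] eliminated this factor for a cascade that removes $d$ scenarios at a time, where $d$ is the number of variables. Their result has three restrictions. The program must be non-degenerate, the number of removals must be a multiple of $d$, and equality requires an assumption beyond full support.

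Other numbers of removals are treated in [6], [7], either conservatively or for a restricted class of programs. Calafiore [8] derives the cascade bound from a general theory of risk laws, retaining the extra assumption for equality. For possibly degenerate LP-type rules, he proves in [9] a bound with one more binomial term than the classical one. He shows that at least half of this term is needed in that generality, and applies the theory to optimal and sequential discarding. A posteriori bounds that tolerate degeneracy are given in [10].

The idea closest to ours is due to Cannon [11], who solves the program on a random subset of the scenarios and conditions on the number of violations. This also avoids the combinatorial factor. On fully-supported programs our scheme chooses uniformly among the solutions that violate exactly $r$ scenarios, which is in essence Cannon's selection. The beta law in that case also follows from the counting formulas of Clarkson [12] and Gärtner and Welzl [13], and we claim no priority for it. The new ingredient is a system of weights that extends this choice to all convex programs. Our contributions are:

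- A removal scheme that satisfies the bound of [5] for every $r$, without non-degeneracy, and attains it exactly on the fully-supported programs (Theorem 3).
- A comparison of its cost with optimal removal, valid for every sample (Theorem 4).
- A generalization of the main theorem of [5] in which the cascade is run on degenerate programs (Theorem 5).
- A matching lower bound for all schemes that violate their discarded scenarios (Theorem 6).

The scheme is randomized, and its cost need not be below that of the cascade on every sample. If the program is not fully-supported, some discarded scenarios may remain satisfied, as in [5].

Section II gives the background and Section III two motivating examples. Section IV defines the scheme and states the results, which are proved in Section V. Section VI addresses tightness, Section VII compares the scheme with the cascade, and Section VIII concludes.

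## II. Scenario programs with discarded constraints

### A. Sampling and discarding

Let $S=(\delta_1,\dots,\delta_m)$ be i.i.d. with law $\mathbb P$ on $\Delta$. We identify scenarios with their indices, so repeated values count separately. For $T\subseteq S$ consider

$$\min_{x\in X}\ c^\top x\quad\text{subject to}\quad g(x,\delta_i)\le 0,\ \ i\in T, \tag{1}$$

where $X\subseteq\mathbb R^d$ is closed and convex and each $g(\cdot,\delta):\mathbb R^d\to\mathbb R$ is convex.

**Assumption 1.** Problem (1) has a minimizer for every finite list of scenarios, including the empty list.

This assumption is in force throughout. As usual, $g$ and the solution maps are taken to be measurable. Let $z(T)$ be the minimizer of least Euclidean norm. The points $z(T)$, $T\subseteq S$, are called *candidates*.

Write $y\prec x$ if $(c^\top y,\|y\|)$ is lexicographically smaller than $(c^\top x,\|x\|)$. For $T\subseteq T'$,

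$$z(T)=z(T')\ \text{ if $z(T)$ satisfies all of $T'$},\qquad z(T)\prec z(T')\ \text{ otherwise}. \tag{2}$$

**Definition 1.** The support set $\operatorname{supp}(T)$ consists of the $i\in T$ with $z(T\setminus\{i\})\ne z(T)$. The program is *non-degenerate* if $z(\operatorname{supp}(S))=z(S)$ almost surely for all $m$. It is *fully-supported* if $|\operatorname{supp}(S)|=d$ almost surely for all $m>d$.

We say that $T\subseteq T'$ *reproduces* $z(T')$ if $z(T)=z(T')$. By (2), such a set $T$ contains $\operatorname{supp}(T')$. Under non-degeneracy the converse holds almost surely.

A removal scheme chooses $R\subseteq S$ with $|R|=r$ and returns $x^\star=z(S\setminus R)$. Let $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$. The symbol $\Pr$ refers to the sample together with any auxiliary randomization. Put

$$N_r=\binom{r+d-1}{r},\qquad \Psi_{m,r}(\epsilon)=\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}=\int_\epsilon^1\beta_{m,r}(v)\,\mathrm dv,$$

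where

$$\beta_{m,r}(v)=C_{m,r}\,v^{r+d-1}(1-v)^{m-r-d},\qquad C_{m,r}=\frac{m!}{(r+d-1)!\,(m-r-d)!}.$$

If $x^\star$ violates all of $R$ almost surely, then $\Pr\{V(x^\star)>\epsilon\}\le N_r\Psi_{m,r}(\epsilon)$ by [3], [4].

Each stage of the *cascade* of [5] removes a batch of $d$ scenarios. The batch is the current support set, completed by the remaining scenarios with the smallest labels. We use independent uniform labels on $[0,1]$, which is equivalent in law to fixing an order of the indices.

**Theorem 1** ([5, Theorems 4 and 5]). *Suppose that minimizers are unique and the program is non-degenerate. Let $r=\ell d$ and $m>r+d$. After $\ell$ stages, the cascade satisfies $\Pr\{V(x^\star)>\epsilon\}\le\Psi_{m,r}(\epsilon)$. Equality holds if the program is fully-supported and satisfies [5, Assumption 4].*

That assumption requires each support scenario of a stage to be violated by the solution computed from any $d$ other scenarios present at that stage.

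### B. Moment sequences and intervals

Moments were already used in the analysis of [2]. We need the existence part of Hausdorff's theorem as well as the uniqueness part.

**Theorem 2** (Hausdorff; see [14, Section VII.3]). *If $\sum_{j=0}^r(-1)^j\binom rj\mu_{n+j}\ge0$ for all $n,r\ge0$, then there is a unique finite positive measure $\nu$ on $[0,1]$ such that $\mu_n=\int(1-v)^n\,\nu(\mathrm dv)$ for all $n\ge 0$.*

An *interval* is a family of sets $[B,U]=\{T:B\subseteq T\subseteq U\}$. The *fiber* of a candidate $x$ is $\{T\subseteq S:z(T)=x\}$. If each scenario is deleted independently with probability $q$, the surviving set lies in this fiber with probability

$$\Phi_x(q)=\sum_{T\subseteq S:\ z(T)=x}(1-q)^{|T|}q^{m-|T|}. \tag{3}$$

## III. Motivating examples: two programs with explicit weights

### A. A fully-supported example

Consider, as in [5], the shortest interval containing $m$ uniform points of $[0,1]$. For $m>r+2$, there are $r+1$ candidates that violate exactly $r$ scenarios. They omit the $i$ smallest and the $r-i$ largest points. Each leaves out $r+2$ uniform spacings, so its violation probability has tail $\Psi_{m,r}$ with $d=2$, whether $r$ is even or odd.

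A candidate determined by two points and violating $k$ others has $\Phi_x(q)=q^k(1-q)^2$. The coefficient of $q^r$ in $\Phi_x(q)/(1-q)^2$ therefore singles out these $r+1$ candidates.

### B. A degenerate example

Minimize $x_1+x_2$ over $[0,1]^2$. A scenario imposes $x_1\ge1$, or $x_2\ge1$, or nothing, and each of the first two cases has probability greater than $\epsilon$. Every candidate that violates some scenario has $V>\epsilon$. Conditioning on $r\ge1$ violations thus makes failure certain.

The coefficient of $q^r$ still gives a sensible rule. Suppose the sample contains $k_j$ copies of $x_j\ge1$. Then $\Phi_x(q)/(1-q)^2$ is a product of two factors. The $j$-th is $\sum_{i\ge k_j}q^i$ if $x_j=0$, and $\sum_{i<k_j}q^i$ if $x_j=1$. Sampling in proportion to the coefficient of $q^r$ means splitting $r=r_1+r_2$ uniformly at random and setting $x_j=0$ exactly when $k_j\le r_j$.

We will see that these coefficients are non-negative for every convex program, and that this fact leads to the bound $\Psi_{m,r}$.

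## IV. Proposed discarding scheme and main results

### A. The general convex case

Define the weights $h_r(x)$ of a candidate $x$ by

$$\frac{\Phi_x(q)}{(1-q)^d}=\sum_{r\ge0}h_r(x)\,q^r. \tag{4}$$

**Proposition 1.** *For every sample and every $r$, the weights $h_r(x)$ are non-negative and sum to $N_r$. A candidate with $h_r(x)>0$ violates at most $r$ scenarios. Every $T\subseteq S$ has a subset of at most $d$ scenarios that reproduces $z(T)$.*

**Scheme $\mathcal E_r$** (for $m\ge r+d$). Select the candidate $x$ with probability $h_r(x)/N_r$, and call the result $x^\star$. Discard the scenarios that $x^\star$ violates. If there are fewer than $r$, complete $R$ arbitrarily while keeping at most $d$ designated scenarios that reproduce $x^\star$.

By (2), $x^\star=z(S\setminus R)$. The scheme does not use $\mathbb P$, and $\mathcal E_0$ returns $z(S)$.

**Theorem 3.** *Consider Assumption 1. Let $r\ge0$ be any integer, let $m>r+d$, and let $x^\star$ be the output of $\mathcal E_r$.*

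*i) For every $\epsilon\in(0,1)$,*

$$\Pr\{V(x^\star)>\epsilon\}\le\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \tag{5}$$

*ii) Equality holds in (5) for all $\epsilon$ if and only if the program is fully-supported.*

*iii) If the program is fully-supported, then $x^\star$ violates all $r$ discarded scenarios almost surely.*

Inequality (5) alone could be met by discarding irrelevant scenarios. Items ii) and iii) exclude this behavior for fully-supported programs. The next result guarantees progress for every program. Let $J_k(S)=\min_{|R|=k}c^\top z(S\setminus R)$ be the cost after optimal removal of $k$ scenarios.

**Theorem 4.** *For every sample $S$ and every $0\le k\le r$, the output of $\mathcal E_r$ satisfies*

$$\Pr\{c^\top x^\star\le J_k(S)\mid S\}\ \ge\ \frac{N_{r-k}}{N_r}\ \ge\ \Big(1-\frac{k}{r+1}\Big)^{d-1}.$$

For $k\le r/d$ this probability is at least $1/e$. The cheapest of $K$ independent draws then has cost at most $J_k(S)$ with probability at least $1-e^{-K/e}$. By a union bound, it satisfies (5) with the right-hand side multiplied by $K$.

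**Remark 1** (Implementation). The candidates need not be enumerated. For $r\ge1$, set $q=r/(r+d)$ and repeat the following trial. Delete each scenario independently with probability $q$, solve the reduced program, and accept its solution $x$ with probability

$$(1-q)^dq^rh_r(x)/\Phi_x(q).$$

This number lies in $[0,1]$ by (4) and Proposition 1. A trial returns $x$ with probability $(1-q)^dq^rh_r(x)$, so the accepted point has the required law. For every sample, the expected number of trials is

$$\frac1{N_r(1-q)^dq^r}\le\sqrt{\frac{8r(r+d)}d}.$$

Here we used $N_r=\frac d{r+d}\binom{r+d}r$ and $\binom{r+d}rq^r(1-q)^d\ge\sqrt{(r+d)/(8rd)}$ [15, Chapter 10, Lemma 7].

For a non-degenerate program, $\Phi_x(q)=q^k(1-q)^s$, where $x$ violates $k$ scenarios and the others contain $s$ support scenarios. In general, inactive constraints are immaterial by convexity, and $\Phi_x$ is found by testing which subsets of the active scenarios reproduce $x$. This step can take time exponential in the number of active scenarios.

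**Remark 2.** Non-negativity does not follow from the existence of reproducing sets of size $d$. In an abstract problem where two scenarios always suffice, a fiber on four scenarios can consist of the sets containing $\{1,2\}$ or $\{3,4\}$ (cf. [16]). Then $\Phi_x(q)/(1-q)^2=1+2q-q^2$.

### B. The cascade without non-degeneracy

In a degenerate program the support set may be empty, so the cascade needs another way to choose its batches. Attach an independent uniform variable $u_i\in[0,1]$ to each scenario. For $\eta>0$ let

$$w_\eta(T)=\arg\min\{c^\top y+\eta\|y\|^2:\ y\in X,\ g(y,\delta_i)\le\eta u_i,\ i\in T\}. \tag{6}$$

The cascade *guided by* a solution map $w$ forms its batches from the support sets of $w$. The guide only selects scenarios. The final decision solves the original program (1).

**Theorem 5.** *Consider Assumption 1, and let $m>r+d$ and $0\le\ell\le r/d$. Remove $\ell$ batches, then apply $\mathcal E_{r-\ell d}$ to the remaining scenarios. The output satisfies (5) in each of the following cases.*

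*a) The guide is $z$ and the program is non-degenerate.*

*b) The guide is $w_\eta$ for a fixed $\eta>0$.*

*c) The set $X$ and all functions $g(\cdot,\delta)$ are semialgebraic, and the batches are the limits, as $\eta\downarrow0$, of those in b). These limits exist.*

*If the minimizers of (1) are unique, then each batch in c) reproduces the minimizer of its stage. The same holds in b) when $\eta$ is below a threshold depending on $S$.*

Case a) with $r=\ell d$ is the bound of Theorem 1. Case c) gives the same bound for degenerate linear, quadratic and semidefinite programs, with a cascade that still removes $d$ scenarios determining the current solution.

## V. Proof of the main results

### A. Non-negativity of the weights

Perturbation is a standard remedy for degeneracy; see the heating argument in [2]. Here it is applied to one fixed sample and serves only to determine a sign. The weights (4) do not depend on it.

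**Lemma 1.** *Let $H$ be a finite set of scenarios, and let $Y\subseteq\mathbb R^d$ be a closed convex set containing a point that satisfies all of $H$. Let $f(y)=a^\top y+\eta\|y\|^2$ with $\eta>0$. For $T\subseteq H$, let $w(T)$ minimize $f$ over $Y$ subject to $g(y,\delta_i)\le\eta u_i$, $i\in T$. For almost every $u\in[0,1]^H$, each $T\subseteq H$ has a subset $B(T)$ of size at most $d$ such that*

$$w(T')=w(T)\iff B(T)\subseteq T',\qquad\text{for all }T'\subseteq T.$$

*In particular, every fiber of $w$ is an interval $[B,U]$ with $|B|\le d$.*

*Proof.* The minimizers exist and are unique by strong convexity. Since $w(T)$ does not depend on $u_i$ for $i\notin T$, almost every $u$ satisfies

$$g(w(T),\delta_i)\ne\eta u_i\quad\text{for all $T$ and all } i\notin T. \tag{7}$$

Let $B(T)$ be the set of constraints in $T$ that are active at $w(T)$. If $w(T')=w(T)$, then (7), applied to $T'$, gives $B(T)\subseteq T'$. Conversely, dropping inactive constraints leaves $w(T)$ a local minimizer, and hence the global one.

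Suppose $|B(T)|>d$. Consider the convex set $\{y\in Y:f(y)<f(w(T))\}$ together with the constraint sets indexed by $B(T)$. Any $d+1$ constraint sets share the point $w(T)$. The first set and any $d$ constraint sets, indexed by $T'$ say, share the point $w(T')\neq w(T)$. By Helly's theorem all the sets intersect, contradicting $w(B(T))=w(T)$.

Finally, if $y$ is a value of $w$ and $U$ is the set of relaxed constraints that $y$ satisfies, then the fiber of $y$ is $[B(U),U]$. ∎

**Proposition 2.** *The subsets of any sample $S$ can be partitioned into intervals $[B_j,U_j]$, $j=1,\dots,L$, such that:*

*i) $|B_j|\le d$;*

*ii) $z$ has a constant value $x^j$ on $[B_j,U_j]$, and $c^\top x^1\le\dots\le c^\top x^L$;*

*iii) for each $b\in B_j$, the set $U_j\setminus\{b\}$ lies in an interval of smaller index.*

*Proof.* Fix a candidate $x$, and let $H$ be the set of scenarios that it satisfies. Then $z(H)=x$, and every member of the fiber of $x$ is a subset of $H$.

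The set $D=\{y:y\prec x\}$ is convex and does not contain $x$. It also contains the open segment between $x$ and any of its points. By (2), the finitely many points $z(T)\ne x$ with $T\subseteq H$ lie in $D$. Their convex hull can therefore be strictly separated from $x$, so there is a vector $a$ with $a^\top(z(T)-x)\le-2$ for all of them. If there are no such points, take $a=0$.

Let $Y=\operatorname{conv}\{z(T):T\subseteq H\}$. This is a compact subset of $X$, and $Y\setminus\{x\}\subseteq D$. For $T\subseteq H$ put

$$\phi(T)=\min\{a^\top(y-x):\ y\in Y,\ g(y,\delta_i)\le0,\ i\in T\}.$$

If $z(T)=x$, then $x$ is the only feasible point of this problem, and $\phi(T)=0$. Otherwise $\phi(T)\le-2$.

Apply Lemma 1 to $H$, $Y$ and $a$. As $\eta\downarrow0$, we have $a^\top(w(T)-x)\to\phi(T)$ uniformly in $u$. Indeed, comparison with a minimizer for $\phi(T)$ gives

$$a^\top(w(T)-x)\le\phi(T)+\eta\max_{y\in Y}\|y\|^2,$$

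while every limit point of $w(T)$ is feasible for $\phi(T)$. Hence, for small $\eta$ and all $T\subseteq H$,

$$z(T)=x\iff a^\top(w(T)-x)>-1.$$

Fix such an $\eta$, and a $u$ for which the conclusion of Lemma 1 holds. The fiber of $x$ is then a union of fibers of $w$, which are intervals satisfying i).

Carry out this construction for every candidate. Sort the candidates by $(c^\top x,\|x\|)$, breaking ties arbitrarily, and sort the intervals of each candidate by $f(w(U_j))$. This gives ii). Deleting $b\in B_j$ from $U_j$ either changes $z$ to a point $\prec x^j$, or preserves $z$ and strictly decreases $f(w)$. This gives iii). ∎

*Proof of Proposition 1.* Let $k_j=m-|U_j|$. The interval $[B_j,U_j]$ contributes $q^{k_j}(1-q)^{|B_j|}$ to (3). Writing $[q^r]$ for the coefficient of $q^r$, we obtain

$$h_r(x)=\sum_{j:\,x^j=x}[q^r]\,\frac{q^{k_j}}{(1-q)^{d-|B_j|}}\ \ge0. \tag{8}$$

Since $\sum_x\Phi_x=1$, the weights sum to $[q^r](1-q)^{-d}=N_r$. If $x$ violates $k$ scenarios, then $q^k$ divides $\Phi_x$, so $h_r(x)=0$ for $r<k$. Finally, $B_j$ reproduces $z(T)$ for every $T\in[B_j,U_j]$. ∎

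### B. The feasibility bound and the equality case

Write $x^\star_{m,r}$ for the output of $\mathcal E_r$ on $m$ scenarios. The next proposition describes its law for all $m$ and $r$ at once.

**Proposition 3.** *For each Borel set $A\subseteq\mathbb R^d$ there is a measurable function $\varphi_A:[0,1]\to[0,1]$, independent of $m$ and $r$, such that*

$$\Pr\{x^\star_{m,r}\in A\}=\int_0^1\varphi_A(v)\,\beta_{m,r}(v)\,\mathrm dv\qquad\text{whenever } m\ge r+d. \tag{9}$$

*If $A=\{x:V(x)>\epsilon\}$, then $\varphi_A=0$ almost everywhere on $[0,\epsilon]$.*

*Proof.* Let $S_n$ be a sample of size $n$. Put $p_n=\Pr\{z(S_n)\in A\}$ and, for $n\ge d$, $a_n=p_n/\binom nd$. By (3),

$$\mathbb E\sum_{x\in A}\Phi_x(q)=\sum_{i=0}^m\binom miq^i(1-q)^{m-i}p_{m-i}.$$

Dividing by $(1-q)^d$ and taking the coefficient of $q^r$ gives

$$N_r\Pr\{x^\star_{m,r}\in A\}=\sum_{i=0}^r(-1)^{r-i}\binom mi\binom{m-i-d}{r-i}\binom{m-i}{d}a_{m-i}.$$

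The product of the three binomial coefficients is

$$\frac{m!}{i!\,(r-i)!\,d!\,(m-r-d)!}=\frac{N_rC_{m,r}}d\binom ri.$$

Setting $j=r-i$, we find

$$\Pr\{x^\star_{m,r}\in A\}=\frac{C_{m,r}}d\sum_{j=0}^r(-1)^j\binom rj\,a_{m-r+j}. \tag{10}$$

By Proposition 1 the left-hand side is a probability. The alternating sum is therefore non-negative for all $r\ge0$ and $m-r\ge d$. Theorem 2, applied to $\mu_n=a_{d+n}$, gives a positive measure $\nu_A$ with

$$a_n=\int(1-v)^{n-d}\,\nu_A(\mathrm dv),\qquad n\ge d.$$

The same argument applies to the complement $A^c$. Since

$$\binom nd^{-1}=\int_0^1(1-v)^{n-d}\,d\,v^{d-1}\,\mathrm dv,$$

uniqueness in Theorem 2 shows that $\nu_A+\nu_{A^c}$ has density $d\,v^{d-1}$. Thus $\nu_A$ has density $\varphi_A(v)\,d\,v^{d-1}$ with $0\le\varphi_A\le1$. Substitution into (10) yields (9).

Now let $A=\{V>\epsilon\}$. Some $d$ scenarios reproduce $z(S_n)$, and their solution satisfies the other $n-d$. A union bound, as in [1], gives $p_n\le\binom nd(1-\epsilon)^{n-d}$. Consequently, for $\epsilon'<\epsilon$,

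$$\nu_A([0,\epsilon'])\le\frac{a_n}{(1-\epsilon')^{n-d}}\le\Big(\frac{1-\epsilon}{1-\epsilon'}\Big)^{n-d}.$$

Letting $n\to\infty$ completes the proof. ∎

*Proof of Theorem 3.* Item i) follows from (9), because $\varphi_{\{V>\epsilon\}}\le\mathbf 1_{(\epsilon,1]}$ almost everywhere.

For item ii), note that $\beta_{m,r}>0$ on $(0,1)$. Equality in (5) is therefore equivalent to $\varphi_{\{V>\epsilon\}}=1$ almost everywhere on $(\epsilon,1)$. This condition involves neither $m$ nor $r$, so we may test it at the pair $(n,0)$ for any $n\ge d$.

At that pair, the two sides of (5) are ordered and right-continuous in $\epsilon$. They agree everywhere exactly when their integrals agree, that is, when $\mathbb EV(z(S_n))=d/(n+1)$. By (2) and exchangeability,

$$\mathbb EV(z(S_n))=\Pr\{n+1\in\operatorname{supp}(S_{n+1})\}=\frac{\mathbb E|\operatorname{supp}(S_{n+1})|}{n+1}.$$

Support sets have at most $d$ elements by Proposition 1. Equality is thus equivalent to $|\operatorname{supp}(S_{n+1})|=d$ almost surely. As $n\ge d$ was arbitrary, item ii) follows.

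For item iii), almost surely every subset of $S$ with more than $d$ elements has $d$ support scenarios. Let $x^\star$ violate $k\le r$ scenarios, and let $H$ be the set of the others, so that $|H|>d$. Every subset of $H$ that reproduces $x^\star$ contains $\operatorname{supp}(H)$, and one such subset has at most $d$ elements. The fiber of $x^\star$ is therefore $[\operatorname{supp}(H),H]$, and $\Phi_{x^\star}(q)=q^k(1-q)^d$. Since $h_r(x^\star)>0$, we must have $k=r$. ∎

### C. The cost guarantee

We adapt the usual comparison between a shelling and a Hilbert function [17].

*Proof of Theorem 4.* Assign to each scenario $i$ a linear form $\lambda_i$ in the polynomial ring $\mathcal A=\mathbb R[y_1,\dots,y_d]$, with any $d$ of the forms linearly independent. For $T\subseteq S$ let $F_T=\prod_{i\in S\setminus T}\lambda_i$.

Take the intervals of Proposition 2. Let $I_j$ be the ideal generated by $F_{U_1},\dots,F_{U_j}$, with $I_0=0$. If $T\subseteq U_i$, then $F_{U_i}$ divides $F_T$. Hence $I_j$ contains $F_T$ for every $T$ in the first $j$ intervals. By property iii),

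$$\lambda_bF_{U_j}=F_{U_j\setminus\{b\}}\in I_{j-1}\qquad\text{for all } b\in B_j.$$

Multiplication by $F_{U_j}$ thus maps $\mathcal A/(\lambda_b:b\in B_j)$ onto $I_j/I_{j-1}$ and raises degrees by $k_j$. Its domain is a polynomial ring in $d-|B_j|$ variables. For the homogeneous parts of degree $r$, this gives

$$\dim(I_j)_r-\dim(I_{j-1})_r\le[q^r]\,\frac{q^{k_j}}{(1-q)^{d-|B_j|}}.$$

Let $t$ be the last index with $c^\top x^t\le J_k(S)$. Summing over $j\le t$ and using (8),

$$\sum_{x:\ c^\top x\le J_k(S)}h_r(x)\ \ge\ \dim(I_t)_r.$$

If $R$ attains $J_k(S)$, then $I_t$ contains the nonzero form $F_{S\setminus R}$ of degree $k$. Its multiples of degree $r$ form a space of dimension $N_{r-k}$, which proves the first inequality. The second follows from $N_{r-k}/N_r=\prod_{i=1}^{d-1}\big(1-k/(r+i)\big)$. ∎

### D. The cascade

Call a scenario together with its label and its variable $u_i$ a *marked scenario*, and let $\tilde{\mathbb P}$ be its law. In cases a) and b), the guide $w$ is almost surely non-degenerate and has at most $d$ support scenarios. For b) this follows from Lemma 1 and Fubini's theorem. These properties, and the absence of tied labels, persist under every law $Q\ll\tilde{\mathbb P}$.

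The following lemma is a conditional form of the compression argument in [5], [8], [18].

**Lemma 2.** *Let $m>d$ marked scenarios be i.i.d. with law $Q\ll\tilde{\mathbb P}$. Given the first batch, the other scenarios are i.i.d. with law $Q(\cdot\mid G)$, where the set $G$ is determined by the batch. Moreover, $Q(G)\sim\mathrm{Beta}(m-d+1,d)$.*

*Proof.* For a list $C$ of $d$ marked scenarios, let $G(C)$ consist of the marked scenarios with two properties: their guide constraint is satisfied by $w(C)$, and their label exceeds the labels of all non-support elements of $C$.

Let $C\subseteq S$. By non-degeneracy, $C$ contains the guide's support set on $S$ exactly when $w(C)=w(S)$, that is, when $w(C)$ satisfies all guide constraints in $S$. In that case $C$ and $S$ have the same support set. Therefore $C$ is the first batch if and only if $S\setminus C\subseteq G(C)$. This proves the conditional statement.

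Exactly one $d$-subset is the batch, at any sample size $n\geq d$. Hence $\binom nd\mathbb E[Q(G(C))^{n-d}]=1$ for $C\sim Q^d$. For the batch selected from $m$ scenarios it follows that

$$\mathbb E[Q(G)^j]=\binom md\,\mathbb E[Q(G(C))^{m-d+j}]=\binom md\Big/\binom{m+j}d.$$

These are the moments of $\mathrm{Beta}(m-d+1,d)$. ∎

*Proof of Theorem 5.* Let $V_Q$ be the probability under $Q$ of violating the original constraint. For cases a) and b), we show by induction on $\ell$ that $1-V_Q(x^\star)$ stochastically dominates $\mathrm{Beta}(m-r-d+1,r+d)$ for every $Q\ll\tilde{\mathbb P}$. Taking $Q=\tilde{\mathbb P}$ gives (5).

For $\ell=0$ this is Theorem 3, applied to the $\delta$-marginal of $Q$. For $\ell\ge1$, condition on the first batch and put $Q'=Q(\cdot\mid G)$. Then

$$1-V_Q(x^\star)\ge Q(G)\,\big(1-V_{Q'}(x^\star)\big).$$

By Lemma 2 and the induction hypothesis for $(m-d,r-d,\ell-1)$, the second factor conditionally dominates $\mathrm{Beta}(m-r-d+1,r)$. The product of independent $\mathrm{Beta}(m-r-d+1,r)$ and $\mathrm{Beta}(m-d+1,d)$ variables has law $\mathrm{Beta}(m-r-d+1,r+d)$. This completes the induction.

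For case c), fix the marked sample. By the Tarski–Seidenberg theorem, each set $\{\eta>0:w_\eta(T\setminus\{i\})\ne w_\eta(T)\}$ is semialgebraic, hence a finite union of points and intervals of the real line. All support sets, and so all batches, are constant for small $\eta$. The conditional probability of $\{V(x^\star)>\epsilon\}$ given the marked sample is then also constant for small $\eta$. Bound (5) follows from b) by dominated convergence.

Finally, suppose that minimizers are unique. The closed convex sets

$$K_\eta=\{y\in X:\ c^\top y\le c^\top z(T)+\eta\|z(T)\|^2,\ \ g(y,\delta_i)\le\eta,\ i\in T\}$$

contain $z(T)$ and $w_\eta(T)$, and decrease to $\{z(T)\}$ as $\eta\downarrow0$. By compactness they eventually miss any given sphere centered at $z(T)$. By convexity they then lie inside it. Thus $w_\eta(T)\to z(T)$ uniformly in $u$.

There are finitely many candidates, so for small $\eta$ the equality $w_\eta(T)=w_\eta(T')$ implies $z(T)=z(T')$. Each batch almost surely reproduces $w_\eta$ at its stage, and therefore reproduces $z$. ∎

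## VI. Tightness of the bound of Theorem 3

Theorem 3 shows that (5) cannot be improved for $\mathcal E_r$. We now show that changing the scheme does not help. The lower bound in [3] takes a supremum over removal schemes, whereas the following one holds for each scheme.

**Theorem 6.** *Fix $d$, $r$, $m>r+d$, $\epsilon\in(0,1)$ and $\theta>0$. There is a fully-supported linear scenario program in $d$ variables with the following property. Every scheme whose output almost surely violates its $r$ discarded scenarios, even a scheme that knows $\mathbb P$, satisfies*

$$\Pr\{V(x^\star)>\epsilon\}\ge\Psi_{m,r}(\epsilon)-\theta.$$

*Among such schemes, $\mathcal E_r$ is therefore minimax optimal over the fully-supported programs.*

*Proof.* Let $\delta$ be uniform on $[0,1]$ and let $M>0$. The variables are $s\ge0$ and the $d-1$ free coefficients of a monic polynomial $p$ of degree $d-1$. Minimize $s$ subject to $|p(\delta_i)|\le se^{M\delta_i}$. This linear program is feasible and bounded below, so Assumption 1 holds.

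*Full support.* Let $B$ consist of $d$ distinct points, and put $\omega_b=\prod_{b'\in B\setminus\{b\}}(b-b')$. By Lagrange interpolation, the only restriction on the values of $p$ on $B$ is $\sum_bp(b)/\omega_b=1$. Hence $z(B)$ is given by

$$s=\Big(\sum_{b\in B}\frac{e^{Mb}}{|\omega_b|}\Big)^{-1},\qquad p(b)=\operatorname{sign}(\omega_b)\,se^{Mb}. \tag{11}$$

All points of $B$ are active. The equation $p(\delta)^2=s^2e^{2M\delta}$ has finitely many solutions in $[0,1]$, so almost surely no other scenario is active. Distinct $d$-subsets thus give distinct solutions. In a sample of more than $d$ points, some $d$-subset reproduces the solution by Proposition 1, and it is the only one. Applying Proposition 1 after deleting one of its elements shows that the solution changes. The program is therefore fully-supported.

*The limit $M\to\infty$.* Let $b^*=\max B$. By (11), $se^{Mb^*}\to|\omega_{b^*}|$ and $p(\delta)\to\prod_{b\in B\setminus\{b^*\}}(\delta-b)$. Every $\delta<b^*$ outside $B$ is eventually violated, and every $\delta>b^*$ is eventually satisfied. In particular, $V(z(B))\to b^*$.

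Fix a sample of distinct points whose $(r+d)$-th smallest element exceeds $\epsilon$. Such samples have probability $\Psi_{m,r}(\epsilon)$. For large $M$, any $z(B)$ that violates $r$ scenarios has at least $r+d$ sample points in $[0,b^*]$, so $b^*>\epsilon$. There are finitely many sets $B$, so for large $M$ every such candidate has $V>\epsilon$. Every admissible output is such a candidate. Fatou's lemma now gives an $M$ that works for all schemes simultaneously. ∎

## VII. Example: comparison with the cascade

Let $\delta=(j,s)$ be uniform on $\{1,\dots,d\}\times(0,1)$. With the convention $x_0=1$, minimize $x_d$ over $x\ge0$, where the scenario $(j,s)$ imposes

$$x_j\ge e^{-M^js}\big(x_{j-1}-e^{-M^{j-1}s}\big).$$

We first let $M\to\infty$ for a fixed sample. We then let $m\to\infty$ with $r=\ell d$ and $r/m\to\rho\in(0,1/d)$. At any fixed confidence, the violation level certified by (5) tends to $\rho$.

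The feasible set has a least element, computed one coordinate at a time, and this element is $z(T)$. Define the *path* of $T$ by $\sigma_0=0$ and $\sigma_j=\min\{s>\sigma_{j-1}:(j,s)\in T\}$.

If the path exists, induction on $j$ gives $M^{-j}\log x_j\to-\sigma_j$. Indeed, the bracket in the constraint is eventually negative for $s<\sigma_{j-1}$, and it is positive with logarithm $O(M^{j-1})$ for $s>\sigma_{j-1}$. In the limit, the support set consists of the $d$ points of the path, and $(j,s)$ is violated exactly when $\sigma_{j-1}<s<\sigma_j$. Hence $V\to\sigma_d/d$.

For $0=t_0\le\dots\le t_d\le1$, call $\bigcup_j\{j\}\times(t_{j-1},t_j]$ a *staircase*. By the Glivenko–Cantelli theorem, almost surely all staircases contain $mt_d/d+o(m)$ scenarios, uniformly. If $T$ has no path, some staircase with $t_d=1$ contains fewer than $d$ points of $T$. Since $\rho<1/d$, for large $m$ a path exists after any $r+1$ or fewer deletions.

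### A. The proposed scheme

Every candidate that violates at most $r$ scenarios has $d$ support scenarios. As in the proof of Theorem 3 iii), the output of $\mathcal E_r$ violates exactly $r$. The staircase of its path therefore contains $r+d$ points, and $\sigma_d/d\to\rho$.

### B. The cascade

Let $\sigma^k$ be the path after $k$ batches have been removed, and put $\sigma_j^{-1}=0$. Each removal moves the points of the path to the right, and all points of type $j$ beyond $\sigma_j^{k-1}$ are still present. Thus $\sigma_j^k$ is the first sample point of type $j$ after $\max\{\sigma_{j-1}^k,\sigma_j^{k-1}\}$.

Trace this recursion back from $(j,k)=(d,\ell)$ to $(1,0)$, always following the larger argument. The result is a staircase that ends at $\sigma_d^\ell$ and contains exactly $\ell+d$ points. Hence $\sigma_d^\ell/d\to\rho/d$.

The limiting values are as follows.

| Scheme | Certified level | Violation probability | $M^{-d}\log(\text{cost})$ |
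|---|---|---|---|
| Cascade of [5] | $\rho$ | $\rho/d$ | $-\rho$ |
| $\mathcal E_r$ | $\rho$ | $\rho$ | $-d\rho$ |

On this family, the cascade needs $d$ times the certified violation level to reach the same cost exponent.

## VIII. Concluding remarks

Sampling with the weights (4) extends both parts of the exact feasibility theorem of [2] to any number of discarded constraints. One bound holds for all convex programs, and the fully-supported programs are precisely those that attain it. The proof rests on the non-negativity of the weights on each finite sample, which Hausdorff's theorem converts into a probability bound.

Two questions remain open here. The first is whether the weights can be sampled efficiently when many constraints are active at once. The second is whether, for non-degenerate programs that are not fully-supported, a scheme can satisfy (5) and violate exactly $r$ scenarios whenever some candidate does.
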